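# A Simple Proof of the Sum Rate Capacity of a Class of Discrete Memoryless Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhu and Chen that treating interference as noise achieves the sum-rate capacity of a finite-alphabet memoryless interference channel with one-sided weak (stochastically degraded) interference. The sum rate of this scheme equals the divergence from the channel to an auxiliary channel on which both receivers can only guess. The converse then takes one application of Bayes' rule and one of Jensen's inequality. It uses no auxiliary random variable, no side information and no multi-letter mutual information. The same argument gives one of the two bounds that determine the sum-rate capacity under mixed interference. An example shows that in the mixed case the formula needs a time-sharing variable.

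## I. Introduction

In an interference channel, two senders share a medium and each receiver wants only its own sender's message. The capacity region is known in special regimes, such as strong interference [1], [2]. In some others the sum-rate capacity is known. One of these is the Gaussian interference channel (GIC)

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=X_2+Z_2,\qquad |a|<1,$$

with power-constrained inputs and unit-variance noises. Sason [3] showed that its largest sum rate is attained by treating interference as noise.

Zhu and Chen [4, Theorem 1] proved the counterpart for the discrete memoryless interference channel (DMIC). If receiver 2 suffers no interference and $Y_1$ is a degraded version of $(X_1,Y_2)$, then

$$C_{\rm sum}=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}. \tag{1}$$

The substance of (1) is the converse. Memory in the interfering codeword can help receiver 1, so $I(X_1^n;Y_1^n)$ may exceed $\sum_i I(X_{1i};Y_{1i})$. Earlier work handles this in two ways.

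**Auxiliary Random Variables**

Zhu and Chen apply Fano's inequality at both receivers, expand by the chain rule and introduce $U_i=Y_2^{i-1}$. They establish several Markov chains among past, present and future letters, and then eliminate $U_i$ by a less-noisy inequality. Farsani [5] also eliminates an auxiliary variable from an outer bound, in more general less-noisy networks. Related converses for noisy interference are given in [6], [7].

**Side Information**

Tuninetti [8, Theorem 1], extending a Gaussian bound of Kramer [9], gives $(X_1^n,Y_1^n)$ to receiver 2 and obtains

$$R_1+R_2\le I(X_1X_2;Y_1|Q)+I(X_2;Y_2|X_1Y_1Q) \tag{2}$$

for some $p(q)p(x_1|q)p(x_2|q)$. She evaluates this bound for Gaussian Z-like channels by a degradedness argument, and the same evaluation yields (1). This is the shortest earlier route that we know. It applies Fano's inequality twice, adds the side information and regroups by the chain rule. It then bounds two multi-letter terms by single-letter sums, undoes the regrouping and removes the side information.

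The proof in this paper never forms a multi-letter mutual information, so the difficulty above does not arise. We run the given code over a second memoryless channel, on which it succeeds only by chance. At each time, the divergence between the two channels is exactly the sum of the two mutual informations in (1). The passage from $n$ letters to one is then linearity of expectation.

Comparing a code's performance on two channels is the meta-converse method of Polyanskiy, Poor and Verdú [10]. Its divergence form appears in [11], and Fong and Tan [12] apply it to cut-set bounds. Our contribution is the auxiliary channel (5) and the identity (7), which reduce the converse of (1) to a single such comparison.

Section II fixes notation and states the results we cite. Section III proves (1). Section IV treats mixed interference, and Section V concludes.

## II. Preliminaries

### A. Discrete Memoryless Interference Channels

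A DMIC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ and a transition law $p(y_1y_2|x_1x_2)$ that acts independently at each time. Logarithms are to base 2.

In a code of length $n$, the messages $W_1,W_2$ are independent, and $W_j$ is uniform on $\{1,\dots,M_j\}$. Sender $j$ transmits $X_j^n=f_j(W_j)$, and receiver $j$ outputs $\varphi_j(Y_j^n)\in\{1,\dots,M_j\}$. The error probabilities are

$$\lambda_j=\Pr\{\varphi_j(Y_j^n)\ne W_j\},\qquad j=1,2.$$

The pair $(R_1,R_2)$ is *achievable* if there are codes with $M_j\ge 2^{nR_j}$ and $\lambda_1,\lambda_2\to0$ as $n\to\infty$. The *sum-rate capacity* $C_{\rm sum}$ is the supremum of $R_1+R_2$ over achievable pairs.

### B. Existing Results

Section III uses only the first of the following results, and only for achievability. The other two are used in Section IV.

- *Random coding* [13, Sec. 7.7]. Fix a discrete memoryless channel and an input law $p(x)$, and let $R<I(X;Y)$ or $R=0$. Draw $\lceil 2^{nR}\rceil$ codewords with i.i.d. letters of law $p(x)$. Under maximum-likelihood decoding, the error probability averaged over messages and codebooks tends to zero.

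- *Successive decoding* (a special case of [1]). For any DMIC and any $p(q)p(x_1|q)p(x_2|q)$, the pair $R_1=\min\{I(X_1;Y_1|Q),I(X_1;Y_2|Q)\}$, $R_2=I(X_2;Y_2|X_1Q)$ is a limit of achievable pairs.

- *The lemma of Costa and El Gamal* [2]. If $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all product inputs, then $I(X_1^n;Y_1^n|X_2^n)\le I(X_1^n;Y_2^n|X_2^n)$ for all $n$ and all independent $X_1^n,X_2^n$.

## III. The DMIC with One-sided Weak Interference

### A. Channel Model and Sum Rate Capacity

**Definition 1** ([4]). A DMIC has *one-sided weak interference* if $p(y_2|x_1x_2)=p(y_2|x_2)$ and there is a transition law $p'$ with

$$p(y_1|x_1x_2)=\sum_{y_2}p(y_2|x_2)\,p'(y_1|x_1y_2).$$

Each $\lambda_j$ depends on the channel only through $p(y_j|x_1x_2)$. We may therefore take the joint law to be

$$p(y_1y_2|x_1x_2)=p(y_2|x_2)\,p'(y_1|x_1y_2). \tag{3}$$

**Theorem 1** (Zhu and Chen). *Every DMIC with one-sided weak interference has sum-rate capacity*

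$$C=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}. \tag{4}$$

*Proof.* For achievability, draw the two codebooks independently, with i.i.d. letters from maximizing laws $p(x_1)$ and $p(x_2)$. The word sent by the other user is i.i.d. and independent of user $j$'s codebook and message. Thus user $j$ sees the memoryless channel $p(y_j|x_j)$. By random coding, the average of $\lambda_1+\lambda_2$ over codebooks tends to zero at rates arbitrarily close to $(I(X_1;Y_1),I(X_2;Y_2))$. Some pair of codebooks does at least as well as the average.

For the converse, fix a code. Put $M=M_1M_2$, and let $A$ be the event that both decoders are correct. Let $p_i$ be the law of $(X_{1i},X_{2i},Y_{1i},Y_{2i})$. Define an auxiliary memoryless channel whose law at time $i$ is

$$\tilde p_i(y_1y_2|x_1x_2)=p_i(y_1)\,p_i(y_2|x_1y_1), \tag{5}$$

where conditional laws given null events are chosen arbitrarily. Let $P$ and $\tilde P$ be the laws of $(W_1,W_2,Y_1^n,Y_2^n)$ when the code is run over (3) and (5), respectively. Expectations are under $P$.

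Under $\tilde P$, the message $W_1$ is independent of $Y_1^n$, and $W_2$ is independent of $(W_1,Y_1^n,Y_2^n)$. Both decoders are guessing, so

$$\tilde P(A)=1/M. \tag{6}$$

Under $P$, the letter $X_{1i}$ is independent of $(X_{2i},Y_{2i})$. Bayes' rule therefore gives $p_i(y_2|x_1y_1)=p_i(y_2)p'(y_1|x_1y_2)/p_i(y_1|x_1)$ on the support of $p_i$, where all these factors are positive. Hence, on that support,

$$\frac{p(y_1y_2|x_1x_2)}{\tilde p_i(y_1y_2|x_1x_2)}=\frac{p_i(y_1|x_1)}{p_i(y_1)}\cdot\frac{p(y_2|x_2)}{p_i(y_2)}. \tag{7}$$

The ratio $P/\tilde P$ is the product of these $n$ ratios, so

$$\mathbb E\log\frac{P}{\tilde P}=\sum_{i=1}^n\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{2i})\big)\le nC. \tag{8}$$

With $1_A$ the indicator of $A$, we obtain

$$P(A)\log M-nC\overset{(a)}{\le}\mathbb E\log\frac{M^{1_A}\tilde P}{P}\overset{(b)}{\le}\log\big(M\tilde P(A)+\tilde P(A^c)\big)\overset{(c)}{\le}1, \tag{9}$$

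where $(a)$ is (8), $(b)$ is Jensen's inequality, and $(c)$ is (6). Along a sequence of codes achieving $(R_1,R_2)$, we have $P(A)\ge1-\lambda_1-\lambda_2\to1$ and $\log M\ge n(R_1+R_2)$. Dividing (9) by $n$ and letting $n\to\infty$ gives $R_1+R_2\le C$. ∎

*Remark 1:* By (5), the $i$th term of (8) also equals $I(X_{1i}X_{2i};Y_{1i})+I(X_{2i};Y_{2i}|X_{1i}Y_{1i})$. The bound is therefore the same as (2), and the saving lies in its derivation. Step $(b)$ is the easy half of the Donsker–Varadhan formula, and is the same computation that proves Fano's inequality. Here one use of it replaces both uses of Fano's inequality and both single-letterization inequalities. The side information and the two regroupings disappear. When user 2 is absent, the proof is the divergence converse for a single-user channel. The only further calculation needed for two users is (7).

*Remark 2:* Zhu and Chen observe that their argument also works under a less-noisy condition that is weaker than the hypothesis of their theorem. Our argument uses the factorization (3), and we make no claim for that larger class.

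### B. Example

**Example 1.** Take the binary channel $Y_2=X_2\oplus Z$, $Y_1=X_1\oplus Y_2$ of [4, Example 2], where $Z$ is independent noise. The auxiliary channel reverses the link between the outputs: it draws $Y_1$ by a coin toss and sets $Y_2=X_1\oplus Y_1$. Neither output depends on its own sender. The $i$th term of (8) is $H(Y_{1i})-H(Z)$, which is largest for uniform inputs. This recovers $C_{\rm sum}=1-H(Z)$.

## IV. The DMIC with Mixed Interference

Equation (6) holds for every DMIC, and (7) changes only slightly if $Y_2$ also depends on $X_1$. The argument therefore applies to the second class studied in [4].

**Definition 2** ([4]). A DMIC has *mixed interference* if

$$p(y_1y_2|x_1x_2)=p(y_2|x_1x_2)\,p'(y_1|x_1y_2)$$

for some transition law $p'$, and $I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)$ for all product inputs.

**Theorem 2.** *Every DMIC with mixed interference satisfies*

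$$C_{\rm sum}=\max\Big\{I(X_2;Y_2|X_1Q)+\min\{I(X_1;Y_1|Q),\,I(X_1;Y_2|Q)\}\Big\}, \tag{10}$$

*where the maximum is over $p(q)p(x_1|q)p(x_2|q)$ with $Q$ taking finitely many values.*

*Proof.* The triple of mutual informations in (10) ranges over the convex hull of a compact subset of $\mathbb R^3$, so the maximum is attained. Successive decoding achieves it.

For the converse, use the auxiliary channel (5) again. Bayes' rule gives (7) with its last factor replaced by $p(y_2|x_1x_2)/p_i(y_2|x_1)$. Steps $(b)$ and $(c)$ of (9) then yield

$$(1-\lambda_1-\lambda_2)\log M-1\le\sum_{i=1}^n\big(I(X_{1i};Y_{1i})+I(X_{2i};Y_{2i}|X_{1i})\big). \tag{11}$$

The second bound is the usual one for strong interference [2]:

$$\begin{aligned}(1-\lambda_1-\lambda_2)\log M-2&\overset{(a)}{\le} I(X_1^n;Y_1^n|X_2^n)+I(X_2^n;Y_2^n)\\&\overset{(b)}{\le} I(X_1^nX_2^n;Y_2^n)\\&\overset{(c)}{\le}\sum_{i=1}^n\big(I(X_{1i};Y_{2i})+I(X_{2i};Y_{2i}|X_{1i})\big).\end{aligned} \tag{12}$$

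Here $(a)$ uses Fano's inequality and the independence of the inputs, $(b)$ is the lemma of Costa and El Gamal, and $(c)$ holds because the channel is memoryless. Take $Q$ uniform on $\{1,\dots,n\}$, divide (11) and (12) by $n$, and let $n\to\infty$. ∎

Bounds of both forms, with $Q$, also appear in [5, Theorem 2]. Theorem 3 of the March 2013 arXiv version of [4] states (10) without $Q$. Its proof replaces a minimum of two sums by a sum of minima, in Eq. (42) there. The next example shows that $Q$ cannot be dropped.

**Example 2.** Let $X_j=(S_j,V_j)$ with $S_j\in\{0,1\}$ and $V_j\in\{0,1\}^5$. With $e$ an erasure symbol, put

$$(Y_1,Y_2)=\begin{cases}(V_1,\;V_1\oplus V_2),&S_1=S_2=0,\\ (e,\;(V_1,V_2)),&S_1=S_2=1,\\ (e,\;e),&S_1\ne S_2.\end{cases}$$

The output $Y_2$ shows which case occurred. Hence $Y_1$ is a function of $(X_1,Y_2)$ and also a function of $(X_2,Y_2)$. These two facts give the two conditions of Definition 2.

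Use the channel once in each of the first two cases. Let sender 1 repeat the same five bits, and let sender 2 send five new bits each time. Both receivers decode without error, so $C_{\rm sum}\ge 15/2$.

Now take any product input, with $Q$ constant. Put $s=\Pr\{S_1=S_2=0\}$ and $t=\Pr\{S_1=S_2=1\}$. Then

$$\begin{aligned}I(X_1;Y_1)+I(X_2;Y_2|X_1)&\le H(Y_1)+H(Y_2|X_1)\le(1+5s)+(1+5s+5t),\\ I(X_1;Y_2)+I(X_2;Y_2|X_1)&\le H(Y_2)\le 2+5s+10t.\end{aligned}$$

Since $S_1$ and $S_2$ are independent, the Cauchy–Schwarz inequality gives $\sqrt s+\sqrt t\le1$. The expression in (10) is therefore at most

$$2+5\big(s+t+\min\{s,t\}\big)\le2+5(\sqrt s+\sqrt t)^2\le7<15/2.$$

## V. Conclusion

For a DMIC with one-sided weak interference, the sum rate obtained by treating interference as noise is a divergence to a channel on which both receivers must guess. This identity and Jensen's inequality give the whole converse of Zhu and Chen's theorem. Under mixed interference, the same auxiliary channel and the standard strong-interference bound give the sum-rate capacity, whose formula in general requires time sharing.
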